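# Exact uniform-norm minimax risk for analytic functions on a bounded window in regular and irregular noise

Claude

*Autonomous unpublished manuscript*

A function analytic in a known bounded hyperconvex domain of $\mathbb C^d$, or in a strip, is observed at $n$ points of a bounded Lipschitz window in $\mathbb R^d$. The noise density is known, and its Hellinger integrals satisfy a regular variation condition of index $p\in(0,2]$. This covers finite Fisher information and allows jumps and cusps. For locally uniform designs, the exact asymptotics of the minimax $L_\infty$-risk on interior sets is found. The constant solves a Paley–Wiener extremal problem whose spectrum is given by pluripotential theory. If the noise is symmetric or has finite Fisher information, and the window is $C^2$ or a box, the best fixed design and its exact risk on the whole window are also obtained. In that setting two rounds of sampling beat every fixed design when $p<2$. Under a moment condition on the log-likelihood ratio, two rounds attain the exact minimax risk over all sequential designs.

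*Keywords:* analytic function; Chernoff information; irregular noise; Monge–Ampère measure; optimal design; Paley–Wiener space

## 1. Introduction

In most nonparametric problems the minimax risk is known only up to a constant factor. The classical exceptions are due to Pinsker (1980) for the $L_2$-norm, and to Korostelev (1993) and Donoho (1994) for the $L_\infty$-norm on Hölder classes. Golubev, Levit and Tsybakov (1996) added the functions analytic in a strip $|\mathrm{Im}\,z|<\gamma$. When such a function is observed at all points $jh$, $j\in\mathbb Z$, in $N(0,\sigma^2)$ noise, they showed that the minimax error in $L_\infty[0,1]$ is equivalent to

$$\left(\frac{\sigma^2h\log(1/h)\log\log(1/h)}{\pi\gamma}\right)^{1/2}.\tag{1.1}$$

That paper points to two idealizations: an infinite observation window stands in for a finite one, and the noise is Gaussian. Its proof, based on the Fourier transform and a linear estimator, needs both.

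Later exact results concern integral losses (Guerre and Tsybakov 1998), adaptation (Lepski and Levit 1998), and special domains with explicit orthogonal expansions (Artiles and Levit 2003; Levit and Stepanova 2004). Ibragimov (2001) found rates on an interval. For irregular errors, rates are known on Hölder classes (Hall and Van Keilegom 2009; Jirak *et al.* 2014). We know of no published exact constant for a general domain of analyticity in several variables, or for an analytic class in irregular noise.

Here both idealizations are removed, in every dimension. There are three results.

First, for a given locally uniform design we find the exact $L_\infty$-risk on sets interior to the window. Near a point $x$, the differences that the data cannot exclude look like band-limited functions with spectrum in a convex body $S_x$. If the squared Hellinger distance between shifts of the noise has index $p$, the risk is governed by point evaluation for these functions in a possibly asymmetric $L_p$-norm. Thus the noise law changes the extremal problem as well as the rate. For uniform noise in one dimension, the answer contains the constant $0.5409288\ldots$ of Hörmander and Bernhardsson (1993).

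Second, for symmetric or regular noise, and for a $C^2$ window or a box, we find the best fixed design and its exact risk up to the boundary. When the Fisher information is finite, the optimal design is the Monge–Ampère measure of the window relative to the domain of analyticity, and the constant is given by their capacity.

Third, in the same setting we treat sequential designs. The Chernoff information is then replaced by the Kullback–Leibler information. Under a moment condition we obtain the exact risk and show that two rounds attain it; with finite Fisher information there is then no gain over fixed designs. For $p<2$ there is always a gain, with or without the moment condition, and for uniform noise the rate itself improves.

Several ideas are borrowed. The body $S_x$ is the analogue of the one used for polynomials by Bedford and Taylor (1986) and Burns *et al.* (2010). Local Paley–Wiener limits of polynomials were obtained by Levin and Lubinsky (2015) in one variable and by Huang (2026) on symmetric convex bodies. Building estimators from tests goes back to Le Cam and to Birgé (1983). Chernoff's function appears in the large-deviation minimax theory of Korostelev and Spokoiny (1996) and Puhalskii and Spokoiny (1998), and the Kullback–Leibler information in the sequential theory of Chernoff (1959). Smoothing a likelihood by added noise was used by Gupta *et al.* (2022). The lower bounds use independent cells, as in Korostelev (1993).

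## 2. Main results

Let $G\subset\mathbb R^d$ be a bounded open set with Lipschitz boundary. The observations are

$$y_j=f(x_j)+\xi_j,\qquad x_j\in\bar G,\quad j=1,\dots,n,\tag{2.1}$$

where the $\xi_j$ are independent with a known density $q$.

Let $D\supset\bar G$ be a domain in $\mathbb C^d$, invariant under conjugation. We assume that $D$ is bounded and hyperconvex (for example, bounded and convex), or that $d=1$ and $D$ is a strip $|\mathrm{Im}\,z|<\gamma$. The class $\mathcal A=\mathcal A(D,L)$ consists of the functions analytic in $D$, real at real points, with $\int_D|f|^2\le L$.

The geometry enters through the relative extremal function

$$u(z)=\sup\{v(z):\ v\text{ plurisubharmonic in }D,\ v\le1,\ v\le0\text{ on }\bar G\}.$$

By Lemma 3.1 below, for each $x\in G$ the limit $\|y\|_x=\lim_{t\downarrow0}u(x+\mathrm ity)/t$ exists and is a norm on $\mathbb R^d$. Let $S_x$ be the symmetric convex body with support function $\|\cdot\|_x$.

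The noise enters through

$$H_s(t)=1-\int q(v)^{1-s}q(v-t)^s\,\mathrm dv\quad(0<s<1),\qquad H=H_{1/2}.$$

We assume throughout that, for some $p\in(0,2]$ and some function $\kappa$,

$$\frac{H(\lambda t)}{H(t)}\to\lambda^p,\qquad\frac{H_s(t)}{H(t)}\to\kappa(s)\qquad(t\downarrow0;\ \lambda>0,\ 0<s<1).\tag{2.2}$$

The function $\kappa$ is concave and $\kappa(1/2)=1$. Call the noise *balanced* if $\kappa(s)=\kappa(1-s)$. This holds if $q$ is symmetric or has finite Fisher information.

For a symmetric convex body $S$, let $\mathcal B(S)$ be the set of entire functions $g$, real on $\mathbb R^d$, such that $|g(z)|\le M\exp(\max_{v\in S}v\cdot\mathrm{Im}\,z)$ for some $M$. By the Phragmén–Lindelöf principle one can take $M=\sup_{\mathbb R^d}|g|$. Put

$$J_s(g)=\kappa(s)\int_{\mathbb R^d}g_+^p+\kappa(1-s)\int_{\mathbb R^d}g_-^p,\qquad J(g)=\sup_{0<s<1}J_s(g),$$

$$\Lambda(S)=\sup\{|g(0)|^p:\ g\in\mathcal B(S),\ J(g)\le1\}.$$

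For balanced noise $J(g)=\int|g|^p$. In that case $\Lambda(S)=|S|/(2\pi)^d$ if $p=2$, and $\Lambda([-a,a])=\mathcal C_pa/\pi$ if $d=1$. Here $\mathcal C_p$ is the point evaluation constant of the Paley–Wiener space $PW^p$, with $\mathcal C_2=1$ and $\mathcal C_1=0.5409288\ldots$ (see Brevig *et al.* 2024).

Define $k$ and $\tau_n\to0$ by

$$k=\frac{\log n}{p},\qquad H(\tau_n)\sim\frac{d\,k^d\log k}{n}.$$

Then $\tau_n=\mathrm e^{-(1+o(1))k}$. Let the loss function $w\ge0$ be non-decreasing on $[0,\infty)$, continuous at $1$, and of at most polynomial growth. Write

$$R_n(\bar f;B,\psi)=\sup_{f\in\mathcal A}\mathrm E_f\,w\Big(\sup_B|\bar f-f|/\psi\Big).$$

A non-random design is *locally uniform* with density $\rho$ if $\rho$ is positive and continuous on $G$ and, for every cube $Q$,

$$\#\{j:x_j\in x+Q/\log n\}=(1+o(1))\,n\rho(x)|Q|(\log n)^{-d}\tag{2.3}$$

uniformly for $x$ in compact subsets of $G$. Regular grids are an example.

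**Theorem 2.1.** *Let the design satisfy (2.3), and let $B\subset G$ be the closure of a non-empty open set. Then*

$$\lim_{n\to\infty}\inf_{\bar f}R_n(\bar f;B,\psi_n)=w(1),\qquad\psi_n=\frac{\tau_n}2\max_{x\in B}\left(\frac{\Lambda(S_x)}{\rho(x)}\right)^{1/p}.$$

Next let the statistician choose the design, and measure the error on all of $\bar G$. The integral

$$V=\int_G\Lambda(S_x)\,\mathrm dx$$

will be shown to be finite.

**Theorem 2.2.** *Let the noise be balanced, and let $G$ have $C^2$ boundary or be a box. Then*

$$\lim_{n\to\infty}\inf_{x_1,\dots,x_n}\inf_{\bar f}R_n(\bar f;\bar G,\psi_n^*)=w(1),\qquad\psi_n^*=\tfrac12\tau_nV^{1/p}.$$

*If $w(t)>w(1)$ for $t>1$, then the empirical measures of any designs attaining this limit converge weakly to $V^{-1}\Lambda(S_x)\,\mathrm dx$.*

In a *sequential* design, $x_j$ may depend on the earlier observations and on independent randomization. Put

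$$K=\sup_{0<s<1}\kappa(s)/s=\lim_{s\downarrow0}\kappa(s)/s.$$

**Theorem 2.3.** *Under the assumptions of Theorem 2.2, $4\le K\le\infty$, and the following hold.*

*(a) If $K<\infty$, put $\psi_n^{**}=\tau_n(V/K)^{1/p}$. Then $\limsup_n\inf R_n(\bar f;\bar G,\psi_n^{**})\le w(1)$, where the infimum is over estimators and two-round designs.*

*(b) If $K=\infty$, there are two-round designs and estimators with $\sup_{f\in\mathcal A}\mathrm E_f\sup_{\bar G}|\bar f-f|=o(\tau_n)$.*

*(c) Suppose that*

$$\int q(v)\log^2\frac{q(v-t)}{q(v)}\,\mathrm dv=O(H(t)),\qquad t\to0.\tag{2.4}$$

*Then $K<\infty$ and $\lim_n\inf R_n(\bar f;\bar G,\psi_n^{**})=w(1)$, where the infimum is over estimators and all sequential designs.*

Note that $\psi_n^{**}/\psi_n^*=2K^{-1/p}\le2^{1-2/p}$, which is less than $1$ when $p<2$.

With $dd^c=2\mathrm i\partial\bar\partial$, the Monge–Ampère measure $(dd^cu)^d$ is carried by $\bar G$. Its mass is the relative capacity $\mathrm{Cap}(\bar G,D)$.

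**Corollary 2.1.** *Let $G$ have $C^2$ boundary or be a box, and let $q$ have finite Fisher information $I$. Then (2.2) holds, the noise is balanced, $p=2$, $K=4$, and*

$$\psi_n^*=\psi_n^{**}\sim\left(\frac{2N\log N}{nI}\right)^{1/2},\qquad N=\frac{\mathrm{Cap}(\bar G,D)}{d!}\left(\frac{\log n}{4\pi}\right)^d.$$

*The optimal design measure is $(dd^cu)^d/\mathrm{Cap}(\bar G,D)$.*

The number $N$ agrees with the dimension, at accuracy $n^{-1/2}$, in the solution of Kolmogorov's width problem (see Bandtlow and Nivoche 2022).

**Remark 2.1.** Here are three irregular examples of (2.2).

- For the uniform density on $[-\sigma,\sigma]$, $H_s(t)=|t|/(2\sigma)$ for small $t$. So $p=1$, $\kappa\equiv1$ and $K=\infty$.
- For the exponential density, $p=1$ and $\kappa(s)=2(1-s)$. So $J(g)=2\max(\int g_+,\int g_-)$.
- For $q(v)\propto\exp(-|v|^a)$ with $0<a<1/2$, we have $p=1+2a$ and $\kappa(s)=4s(1-s)$.

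Condition (2.4) holds for the last density, and for the normal, Laplace and Cauchy densities.

**Remark 2.2.** Let $D$ be the strip, $G=(-T,T)$ with $T>1$, $B=[0,1]$, and let the design be a grid of step $h$. Put $\zeta=\tanh(\pi z/2\gamma)$ and $b=\tanh(\pi T/2\gamma)$. Let $\mathbf K'$ be the complete elliptic integral of the first kind with modulus $(1-b^2)^{1/2}$. Then

$$u(z)=\frac1{\mathbf K'}\left|\mathrm{Im}\int_0^\zeta\frac{\mathrm dt}{\sqrt{(b^2-t^2)(1-t^2)}}\right|,$$

so that $S_x=[-a(x),a(x)]$ with

$$a(x)=\frac{\pi}{2\gamma\mathbf K'}\left(1-\frac{\cosh^2(\pi x/2\gamma)}{\cosh^2(\pi T/2\gamma)}\right)^{-1/2}.$$

For Gaussian noise, Theorem 2.1 gives (1.1) with $1/\gamma$ replaced by $a(1)$, which tends to $1/\gamma$ as $T\to\infty$. For noise uniform on $[-\sigma,\sigma]$ it gives

$$\psi_n\sim\pi^{-1}\mathcal C_1\,a(1)\,\sigma h\log(1/h)\log\log(1/h).$$

Both formulas also hold for the class $\mathcal A_\gamma(L)$ of Golubev *et al.* (1996). Indeed, that class lies between two of ours, for the strips of half-widths $\gamma$ and $\gamma'>\gamma$. The constants do not depend on $L$ and are continuous in $\gamma$.

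**Remark 2.3.** The estimators use $q$ and $\mathcal A$, and no claim is made about computing them quickly. Optimal design for unbalanced noise is not settled here. Neither is the exact sequential risk when (2.4) fails.

## 3. Proofs of the theorems

Constants $C,c>0$ do not depend on $n$, and $n$ is always large. Write $z^2=\sum z_j^2$, $b_0=\sup_D|\mathrm{Im}\,z|$, $Q_R=[-R,R]^d$ and $Q_R(a)=a+Q_R/k$. *Grid points* are the points of $k^{-1}\mathbb Z^d$. We abbreviate plurisubharmonic to psh, and refer to Klimek (1991) for standard pluripotential theory.

The first four lemmas describe the class $\mathcal A$. They use three facts.

(P1) Let $v$ be psh and at most $1$ on a complex ball with real centre, and at most $0$ at its real points. Then $v(x+\mathrm iy)\le C|y|$ on the ball of half the radius. This is the two-constants theorem on the line $x+\mathbb Cy$.

(P2) A psh function in $D$ that is at most $0$ on $G$ is at most $0$ on $\bar G$. Indeed, every boundary point is the end of a segment in $G$, and a segment is not thin at its end.

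It follows that the upper regularization of $u$ vanishes on $\bar G$. Hence $u$ is continuous and psh, and $\{u\le c\}$ is compact for $c<1$ (Klimek 1991, Section 4.5; the strip is conformally a disc).

(P3) Let $0<c<1$ and $M>0$. If $v$ is psh near $\{u\le c\}$, with $v\le0$ on $\bar G$ and $v\le Mc$ on $\{u\le c\}$, then $v\le Mu$ there. Indeed, $\max(v/M,u)$, extended by $u$, competes in the definition of $u$.

**Lemma 3.1.** *For every $x\in G$ there is a norm $\|\cdot\|_x$, continuous in $x$, such that $u(x'+\mathrm iy)/\|y\|_x\to1$ as $x'\to x$ and $y\to0$. On $G$, the measure $(dd^cu)^d$ has density $d!\,|S_x|$.*

*Proof.* Near $x$ we have $|y|/b_0\le u(x'+\mathrm iy)\le C|y|$. Let $G$ contain the ball of radius $2r$ about $x$. For small $r'<r$, let $\theta$ be the supremum of $|u(z+e)-u(z)|$ over $u(z)\le1/2$, $|e|\le2r'$. Then $\theta\to0$ as $r'\to0$.

For real $x',x''$ within $r'$ of $x$, consider

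$$v(z)=u(z+x''-x')-\theta r^{-2}\,\mathrm{Re}\,(z-x')^2.$$

On $\bar G$, the first term vanishes if $|z-x'|\le r$ and is at most $\theta$ otherwise. So $v\le0$ on $\bar G$. Also $v\le1/2+C\theta$ on $\{u\le1/2\}$. Applying (P3) at $z=x'+\mathrm iy$ gives, for small $y$,

$$u(x''+\mathrm iy)\le(1+C\theta)\,u(x'+\mathrm iy).\tag{3.1}$$

Let $\chi$ be a smooth probability density supported within $r'$ of $x$, and put $\bar u(y)=\int\chi(x')u(x'+\mathrm iy)\,\mathrm dx'$. For a real unit vector $e$, plurisubharmonicity gives $(e\cdot\partial_x)^2u+(e\cdot\partial_y)^2u\ge0$. Hence $(e\cdot\partial_y)^2\bar u\ge-C_\chi$, and $\bar u(y)+C_\chi|y|^2$ is convex near $0$. Therefore $\bar u(ty)/t$ converges as $t\downarrow0$, uniformly on the unit sphere, to a convex homogeneous function. It is even, since $u(\bar z)=u(z)$.

By (3.1), $u(x'+\mathrm iy)$ and $\bar u(y)$ agree within the factor $1+C\theta$. Letting $r'\to0$ proves the first assertion, including continuity.

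Thus $u(x+tz)/t\to\|\mathrm{Im}\,z\|_x$ locally uniformly, and the Monge–Ampère measures converge weakly. The real Monge–Ampère measure of $\|\cdot\|_x$ is $|S_x|\delta_0$, so the limit is $d!\,|S_x|$ times Lebesgue measure on $\mathbb R^d$. By scaling, $(dd^cu)^d$ has the finite derivative $d!\,|S_x|$ with respect to Lebesgue measure at every point of $G$. This proves the second assertion. □

The function $\Lambda$ is monotone, and $\Lambda(AS)=|\det A|\Lambda(S)$ for invertible matrices $A$. It is positive, and it is finite because Bernstein's inequality gives $J(g)\ge\int|g|^p\ge c\sup|g|^p$. Hence $\Lambda(S_x)$ is continuous. By John's ellipsoid theorem it is at most $C|S_x|$, so $V<\infty$.

**Lemma 3.2.** *(a) For each compact $E\subset G$ there are a compact $E'\subset G$ and $C_1\ge1$ with the following property. If $g\in\mathcal A-\mathcal A$ and $\max_E|g|\ge\tau_n$, then some $x'\in E'$ satisfies $|g(x')|\ge\max_E|g|$ and $|g(z)|\le C_1|g(x')|$ for $|z-x'|_\infty\le3/k$.*

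*(b) Let $g_n\in\tau_n^{-1}(\mathcal A-\mathcal A)$ be uniformly bounded on each compact subset of $G$, and bounded by $M>0$ on a real neighbourhood of $x\in G$. If real points $a_n$ tend to $x$, a subsequence of $g_n(a_n+\cdot/k)$ converges locally uniformly to some $g\in\mathcal B(S_x)$ with $\sup_{\mathbb R^d}|g|\le M$.*

*Proof.* (a) Let $x$ maximize $|g|$ on $E$. Put $P(z)=g(z)\mathrm e^{-\lambda k(z-x)^2}$, and let $x'$ maximize $|P|$ on $\bar G$. Then $|g(x')|\ge|P(x')|\ge|g(x)|\ge\mathrm e^{-2k}$. Since $|g|\le C$ on $\{u\le1/2\}$, we get $\lambda|x'-x|^2\le3$. For a large fixed $\lambda$, this puts $x'$ in a compact $E'\subset G$.

By (P3), $|P(z)|\le|P(x')|\mathrm e^{Cku(z)}$ on $\{u\le1/2\}$. For $|z-x'|_\infty\le3/k$, the exponent is bounded by (P1), and the Gaussian factor in $P$ changes by a bounded ratio.

(b) The upper regularization of $\limsup k^{-1}\log|g_n|$ is psh or identically $-\infty$. It is at most $0$ on $G$ by (P1), hence on $\bar G$ by (P2). Hartogs' lemma gives $\max_{\bar G}|g_n|\le\mathrm e^{o(k)}$.

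So for fixed $\eta>0$, the function $P_n(z)=g_n(z)\mathrm e^{-\eta k(z-a_n)^2}$ is eventually bounded by $M$ on $\bar G$. On $\{u\le c\}$ it is bounded by $\exp\{(1+\eta b_0^2+o(1))k\}$. By (P3) and Lemma 3.1, locally uniformly in $z$,

$$|g_n(a_n+z/k)|\le(M+o(1))\exp\{c^{-1}(1+\eta b_0^2)\|\mathrm{Im}\,z\|_x\}.$$

Apply Montel's theorem, and let $\eta\to0$ and $c\to1$. □

The next lemma is a converse.

**Lemma 3.3.** *Let $x\in G$, $0<\theta<1$ and $g\in\mathcal B(\theta S_x)$. For every real $a$ in a fixed neighbourhood of $x$ there is a function $F_a$, analytic in $D$ and real at real points, such that, uniformly in $a$,*

$$\|F_a\|_{L_2(D)}\le C\mathrm e^{(1-c)k},\qquad\max_{t\in\bar G}\big|F_a(t)-g(k(t-a))\mathrm e^{-k|t-a|^2}\big|\le C\mathrm e^{-ck}.$$

*Proof.* Take $\theta'\in(\theta,1)$. By Lemma 3.1 there is a small $r>0$ such that

$$\theta\|\mathrm{Im}\,z\|_x+2|\mathrm{Im}\,z|^2\le\theta'u(z),\qquad|z-x|\le2r.$$

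For $|a-x|\le r$ put $P(z)=g(k(z-a))\mathrm e^{-k(z-a)^2}$. Then $|P(z)|\le C\exp\{\theta'ku(z)-k|z-a|^2\}$ for $|z-a|\le r$. Let $\chi$ be a smooth cut-off supported in this ball and equal to $1$ for $|z-a|\le r/2$. Then

$$|\bar\partial(\chi P)|\le C\exp\{\theta'ku-kr^2/4\}.$$

We use Hörmander's theorem (Hörmander 1990, Section 4.4). If $D$ is pseudoconvex and $\varphi-|\mathrm{Im}\,z|^2$ is psh, then for each $\bar\partial$-closed $(0,1)$-form $\omega$ in $L_2(\mathrm e^{-\varphi})$ there is a solution of $\bar\partial v=\omega$ with $\int|v|^2\mathrm e^{-\varphi}\le C\int|\omega|^2\mathrm e^{-\varphi}$. The constant does not depend on $\varphi$.

Take $\varphi=2\theta'ku+|\mathrm{Im}\,z|^2$ and $\omega=\bar\partial(\chi P)$. Then $\int|v|^2\mathrm e^{-2\theta'ku}\le C\mathrm e^{-kr^2/2}$. The function $F=\chi P-v$ is analytic, with $L_2$-norm at most $C\mathrm e^{\theta'k}$.

On the neighbourhood $\{u<r^2/8\}$ of $\bar G$, both $\|v\|_{L_2}$ and $\sup|\bar\partial v|$ are $O(\mathrm e^{-kr^2/8})$. The interior estimate for $\bar\partial$ gives the same bound for $\max_{\bar G}|v|$. Also $|(1-\chi)P|\le C\mathrm e^{-kr^2/4}$ on $\bar G$. Take $F_a(z)=(F(z)+\overline{F(\bar z)})/2$. □

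Near the boundary we use an analogue of the optimal polynomial meshes of Kroó (2011).

**Lemma 3.4.** *Let $G$ have $C^2$ boundary or be a box, and let $\delta>0$. There are sets $Z_n\subset\bar G$ of at most $C_\delta k^d$ points such that*

$$\max_{\bar G}|g|\le(1+\delta)\max_{Z_n}|g|+\mathrm e^{-2k},\qquad g\in\mathcal A-\mathcal A.$$

*At most $C_\delta(\eta^{1/2}k^d+k^{d-1})$ points of $Z_n$ lie within distance $\eta$ of $\partial G$. Moreover, $(dd^cu)^d(\partial G)=0$.*

*Proof.* Consider the $C^2$ case, and fix a thin boundary collar. For $x$ outside it, let $\Pi(x,r)$ be the complex ball of radius $r$ about $0$. For $x$ in the collar, at depth $t$ along the inner normal $\nu$, let

$$\Pi(x,r)=\{z\in\mathbb C^d:\ |z|\le r,\ |z\cdot\nu|\le r(r+t^{1/2})\}.$$

We claim that $u\le Cr$ on $x+\Pi(x,r)$ for small $r$. Outside the collar this is (P1).

In the collar, $G$ contains a ball of fixed radius tangent at the foot of the normal. Normalize it to the unit ball, with $x=(1-t)e_1$. By Lundin's formula its extremal function of logarithmic growth is $u_0(z)=\frac12\cosh^{-1}(|z|^2+|1-z^2|)$. Gluing as in (P3) gives $u\le Cu_0$ near the ball. For $z\in x+\Pi(x,r)$ we have $1-z^2=2t-t^2+\zeta$ with $|\zeta|\le Cr(r+t^{1/2})$. Hence

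$$\begin{aligned}|z|^2+|1-z^2|-1&=2|\mathrm{Im}\,z|^2+|1-z^2|-\mathrm{Re}(1-z^2)\\&\le Cr^2+\min(2|\zeta|,|\zeta|^2/t)\le Cr^2.\end{aligned}$$

This proves the claim.

As centres take an $r$-net outside the collar, together with the points of the collar at depths $(jr)^2$, $j=0,1,\dots$, above an $r$-net of $\partial G$. The sets $x+\Pi(x,Cr)$ cover $\bar G$. There are $O(r^{-d})$ centres, of which $O(\eta^{1/2}r^{-d}+r^{1-d})$ lie within $\eta$ of $\partial G$. The boundary itself is covered by $O(r^{1-d})$ of the sets. For a box, take products of the one-dimensional construction; the extremal function of a box is the maximum of those of its sides.

If $\max_{\bar G}|g|\ge\mathrm e^{-2k}$, then (P3) and the claim give $|g|\le C\max_{\bar G}|g|$ on $x+\Pi(x,1/k)$. Since $\Pi(x,\varepsilon/k)\subset\varepsilon\Pi(x,1/k)$, Schwarz's lemma gives $|g-g(x)|\le C\varepsilon\max_{\bar G}|g|$ on $x+\Pi(x,\varepsilon/k)$. So the centres form the required set $Z_n$ when $r$ is a small multiple of $1/k$.

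Finally, the Chern–Levine–Nirenberg inequality is affinely invariant and bounds the mass of $x+\Pi(x,Cr)$ by $O(r^d)$. The mass of $\partial G$ is therefore $O(r)$ for every small $r$, hence zero. □

We turn to the noise. With $\Phi_s(a,b)=(1-s)a^2+sb^2-a^{2-2s}b^{2s}$,

$$H_s(t)=\int\Phi_s\big(\sqrt{q(v)},\sqrt{q(v-t)}\big)\,\mathrm dv.\tag{3.2}$$

The function $\Phi_s$ is non-negative and concave in $s$. Hence $\Phi_s\le(a-b)^2$ and $H_s\le2H$. Also $H_s(-t)=H_{1-s}(t)$. The ratio $\Phi_s(a,b)/(a-b)^2$ is homogeneous of degree zero. It is jointly continuous in $s$ and $(a,b)\ne(0,0)$, with value $2s(1-s)$ on the diagonal.

The function $H$ is continuous and positive off $0$, and $H^{1/2}$ is subadditive. Together with Potter's bounds (Bingham *et al.* 1987), this gives, for each fixed $t_0$,

$$H(\lambda t)\le C\max(\lambda^{p/2},\lambda^2)H(t),\qquad\lambda>0,\ 0<t\le t_0.\tag{3.3}$$

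By concavity, the second limit in (2.2) is locally uniform in $s$. Thus, under (2.3), Riemann sums give

$$\sum_{x_j\in Q_R(a)}H_s\big(\tau_ng(k(x_j-a))\big)=\big(\rho(a)J_s(g1_{Q_R})+o(1)\big)\,d\log k.\tag{3.4}$$

This is uniform for $a$, $s$ and $g$ in compact subsets of $G$, $(0,1)$ and $C(Q_R)$, respectively.

The next lemma is the main statistical tool. It attains the two-point testing exponents simultaneously over a set of shifts, with no smoothness assumption on $q$.

**Lemma 3.5.** *Fix $\varepsilon\in(0,1/2)$, $\Gamma$ and $t_0$. Let $0<A\le t_0$ and $\alpha,\beta\ge0$. Let $\mathcal G\subset[-A,A]^m$ have, for all $\theta\in(0,1]$, a $\theta A$-net in the maximum norm with at most $\exp\{\Gamma(1+\log(1/\theta))^{d+1}\}$ points. Suppose that each $g\in\mathcal G$ satisfies*

$$\sum_jH_s(g_j)\ge(1-s)\alpha+s\beta+\varepsilon mH(A)\quad\text{for some }s\in[\varepsilon,1-\varepsilon].\tag{3.5}$$

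*Then there are open sets $\Omega,\Omega'\subset\mathbb R^m$ such that $(\Omega-\Omega')\cap\mathcal G=\emptyset$ and*

$$P(\xi\notin\Omega)\le C\mathrm e^{-\alpha},\qquad P(\xi\notin\Omega')\le C\mathrm e^{-\beta}.$$

*Here $\xi=(\xi_1,\dots,\xi_m)$, and $C$ depends only on $\varepsilon,\Gamma,t_0,d,q$.*

*Proof.* Put $X=mH(A)$. We may assume $\mathcal G\ne\emptyset$, so that $\alpha,\beta\le CX$. Let $\zeta_j$ be independent with density $\mathrm e^{-|v|}/2$. Let $\sigma=\delta A$, and let $\tilde q$ be the density of $\tilde\xi_j=\xi_j+\sigma\zeta_j$. By convexity and (3.3),

$$\int(\tilde q^{1/2}-q^{1/2})^2\le2\mathrm EH(\sigma\zeta_1)\le C\delta^{p/2}H(A).$$

For every $\eta>0$, uniformly in $s\in[\varepsilon,1-\varepsilon]$,

$$\Phi_s(a,b)\le\Phi_s(a',b')+\eta(a-b)^2+C_\eta\{(a-a')^2+(b-b')^2\}.$$

If $|a-a'|+|b-b'|$ is less than a small multiple of $|a-b|$, this follows from the continuity of $\Phi_s/(a-b)^2$. Otherwise it follows from $\Phi_s\le(a-b)^2$. We can therefore fix $\delta$ so that the Hellinger integrals of $\tilde q$ satisfy

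$$\tilde H_s(t)\ge H_s(t)-\varepsilon H(A)/2,\qquad|t|\le A,\ s\in[\varepsilon,1-\varepsilon].\tag{3.6}$$

Put $\ell=\log\tilde q$. Differentiating the Laplace kernel gives $|\ell'|\le1/\sigma$ and

$$|\tilde q'(v)|\le(2\sigma)^{-1}\mathrm E|q(v-\sigma\zeta_1)-q(v+\sigma\zeta_1)|.$$

By the Cauchy–Schwarz inequality, the Fisher information of $\tilde q$ satisfies $\tilde I\le2\sigma^{-2}\mathrm EH(2\sigma\zeta_1)\le C\sigma^{-2}H(A)$.

Shifts by at most $A$ change $\tilde q$ by a factor at most $\mathrm e^{1/\delta}$. Hence, for $|t|\le A$, we have $\mathrm E\ell'(\tilde\xi_1-t)^2\le\mathrm e^{1/\delta}\tilde I$ and

$$|\mathrm E\ell'(\tilde\xi_1-t)|=\left|\int_0^t\!\!\int\tilde q'(v-r)\,\ell'(v-t)\,\mathrm dv\,\mathrm dr\right|\le A\mathrm e^{1/\delta}\tilde I.$$

Let $t,t'\in[-A,A]$ with $|t-t'|\le\theta\sigma$, and put $W=(\ell(\tilde\xi_1-t)-\ell(\tilde\xi_1-t'))/\theta$. Then $|W|\le1$, and so

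$$\mathrm E\mathrm e^W\le1+\mathrm EW+\mathrm EW^2\le\exp\{C_2H(A)\},$$

where $C_2$ does not depend on $\theta$. Define $T(v,g)=\sum_j(\ell(v_j-g_j)-\ell(v_j))$. It follows that

$$P\{T(\tilde\xi,g)-T(\tilde\xi,g')>\theta(C_2X+x)\}\le\mathrm e^{-x}\quad\text{if }|g-g'|_\infty\le\theta\sigma.\tag{3.7}$$

Take $2^{-i}\theta\sigma$-nets $\mathcal G_i\subset\mathcal G$ of minimal sizes $N_i$, $i\ge0$. Apply (3.7), with $2^{1-i}\theta$ in place of $\theta$ and $x=\alpha+i+\log(N_iN_{i+1})$, to all links between consecutive nets. Outside an event of probability $2\mathrm e^{-\alpha}$,

$$\sup_{\mathcal G}T(\tilde\xi,g)\le\max_{\mathcal G_0}T(\tilde\xi,g)+4\theta(C_2X+\alpha)+C_\theta.$$

Fix $\theta$ so that $4\theta(C_2X+\alpha)\le\varepsilon X/2$. For $g\in\mathcal G_0$ and the corresponding $s$, we have $\mathrm E\mathrm e^{sT(\tilde\xi,g)}\le\exp\{-\sum_j\tilde H_s(g_j)\}$. By (3.5), (3.6) and Markov's inequality,

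$$P\{T(\tilde\xi,g)\ge\alpha-\beta-\varepsilon X/2-C_\theta\}\le\mathrm e^{C_\theta-\alpha}.$$

Therefore $P\{\sup_{\mathcal G}T(\tilde\xi,g)\ge\alpha-\beta\}\le C\mathrm e^{-\alpha}$. The same argument with $-g$ and $1-s$ gives $P\{\sup_{\mathcal G}T(\tilde\xi,-g)\ge\beta-\alpha\}\le C\mathrm e^{-\beta}$.

Now remove the randomization by setting

$$\Omega=\Big\{e:\ P\big(\sup_{\mathcal G}T(e+\sigma\zeta,g)<\alpha-\beta\big)>\tfrac12\Big\},$$

$$\Omega'=\Big\{e:\ P\big(\sup_{\mathcal G}T(e+\sigma\zeta,-g)<\beta-\alpha\big)>\tfrac12\Big\}.$$

These sets are open because $\zeta$ has a density. Markov's inequality gives the required probability bounds.

Suppose that $e\in\Omega$, $e'\in\Omega'$ and $e-e'=g\in\mathcal G$. Some value of $\zeta$ satisfies both strict inequalities. With $v=e+\sigma\zeta$, their sum gives $0=T(v,g)+T(v-g,-g)<0$, a contradiction. □

The matching lower bound uses the tilting argument of Shannon *et al.* (1967).

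**Lemma 3.6.** *Let $P_0,P_1$ be the laws of $\xi$ and $\xi+g$. Suppose that $|g|_\infty\to0$ and $\sup_s\sum_jH_s(g_j)\le X$, where $X\to\infty$. Then $\int\min(\mathrm dP_0,\mathrm dP_1)\ge\mathrm e^{-(1+o(1))X}$.*

*Proof.* The function $\mu(s)=\sum_j\log(1-H_s(g_j))$ is convex, with values in $[-(1+o(1))X,0]$. Let $s$ minimize it on $[\varepsilon,1-\varepsilon]$. If $\mu'(s)>0$ then $s=\varepsilon$, and if $\mu'(s)<0$ then $s=1-\varepsilon$. So by convexity, both $s\mu'(s)$ and $-(1-s)\mu'(s)$ are at most $\varepsilon|\mu(s)|/(1-\varepsilon)$.

Under the law $\mathrm e^{-\mu(s)}(\mathrm dP_0)^{1-s}(\mathrm dP_1)^s$, the variable $T=\log(\mathrm dP_1/\mathrm dP_0)$ has mean $\mu'(s)$. Its variance is at most $C_\varepsilon X$, because $v^{2s}\log^2v\le C_\varepsilon(v-1)^2$ for $v>0$. Chebyshev's inequality under this law gives

$$\int\min(\mathrm dP_0,\mathrm dP_1)=\mathrm e^{\mu(s)}\mathrm E\min(\mathrm e^{-sT},\mathrm e^{(1-s)T})\ge\frac12\exp\left\{-\frac{|\mu(s)|}{1-\varepsilon}-(2C_\varepsilon X)^{1/2}\right\}.$$

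Since $\varepsilon$ is arbitrary, the lemma follows. □

For given data, say that $f\in\mathcal A$ *passes* a set $\Omega$ if its residual vector $(y_j-f(x_j))_j$ lies in $\Omega$. The true function passes exactly when $\xi\in\Omega$.

A *ladder* for a set $E$ is an increasing family of open sets $\Omega_n(\lambda)$, $\lambda\ge1$, with two properties:

- $P(\xi\notin\Omega_n(\lambda))\le Ck^{d-c\lambda^{p/2}}$;
- any two functions passing $\Omega_n(\lambda)$ differ by at most $C\lambda\tau_n$ on $E$.

Let $\mathcal H_R$ consist of the functions analytic and bounded by $1$ in the polydisc $|z|_\infty<2R$, and real at real points. By truncating Taylor series, its $\theta$-entropy in $C(Q_R)$ is $O((1+\log(1/\theta))^{d+1})$, as Lemma 3.5 requires. The next two lemmas also apply to designs with fewer than $n$ points that satisfy (2.3).

**Lemma 3.7.** *(a) Under (2.3), every compact $E\subset G$ has a ladder.*

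*(b) For each $\vartheta>0$ there is $C_0$ with the following property. Given $\lceil C_0nk^{-d}\rceil$ observations at one point $z\in\bar G$, there are increasing open sets, indexed by $\lambda\ge1$, which the true function fails with probability at most $Ck^{-2d\lambda^{p/2}}$. Any two functions passing the set with index $\lambda$ differ at $z$ by at most $\lambda\vartheta\tau_n$.*

*Proof.* (a) Take $E'$ and $C_1$ from Lemma 3.2(a), and let $t_0$ be a large constant. For each grid point $a$ with $Q_1(a)\cap E'\ne\emptyset$ and each $A=2^i\tau_n\le t_0$, $i\ge0$, let

$$\mathcal G=\Big\{\big(Ag(k(x_j-a))\big)_{x_j\in Q_1(a)}:\ g\in\mathcal H_1,\ \max_{Q_1}|g|\ge(2C_1)^{-1}\Big\}.$$

These vectors have length $m\asymp nk^{-d}$. By Cauchy's estimate, each such $g$ satisfies $|g|\ge(4C_1)^{-1}$ on a subcube of fixed size. By (2.3) and (3.3), condition (3.5) holds for a small fixed $\varepsilon$, with $s=1/2$ and

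$$\alpha=\beta=\varepsilon mH(A)\ge c2^{ip/2}\log k.$$

Let $\Omega_n(\lambda)$ be the intersection of the resulting sets $\Omega\cap\Omega'$ over all $a$ and all $2^i\ge\lambda$. The union bound gives the first property of a ladder.

Suppose that two functions differ by more than $\lambda\tau_n$ on $E$. By Lemma 3.2(a), their difference restricts to an element of one of these sets $\mathcal G$. So they cannot both pass.

(b) Argue in the same way with $A=2^i\vartheta\tau_n$ and the constant vectors $(t,\dots,t)$, $A/2\le|t|\le A$. Now $\alpha=\beta\ge cC_02^{ip/2}\log k$, with $c$ independent of $C_0$. Take $C_0$ large. □

For $0<\alpha\le1$, define $\Lambda_\alpha$ as $\Lambda$, but with $J$ replaced by $\sup_sJ_s/((1-s)\alpha+s)$. Thus $\Lambda_1=\Lambda$.

**Lemma 3.8.** *Assume (2.3). Let $B\subset G$ be compact, $0<\alpha\le1$, $\delta>0$, and $M=\sup_B\Lambda_\alpha(S_x)/\rho(x)$. There are open sets $\Omega'_n$ and $\Omega_{n,a}$, indexed by the grid points $a$ with $Q_1(a)\cap B\ne\emptyset$, such that*

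$$P(\xi\notin\Omega_n')\to0,\qquad P(\xi\notin\Omega_{n,a})\le Ck^{-(1+\delta)\alpha d}.$$

*If $f$ passes $\Omega'_n\cap\Omega_{n,a}$ and $f'$ passes $\Omega'_n$, then $|f'-f|^p\le(1+3\delta)M\tau_n^p$ on $Q_1(a)$.*

*Proof.* Exhaust $G$ by compact sets $E_i$, where $E_1$ is a neighbourhood of $B$. From a ladder for $E_i$, choose a fixed level whose probability tends to $1$. Let $\Omega_n^0$ be the intersection of these sets for $i\le i_n$, where $i_n\to\infty$ so slowly that $P(\xi\in\Omega_n^0)\to1$. Then Lemma 3.2(b) applies to $(f_n'-f_n)/\tau_n$ whenever both functions pass $\Omega_n^0$, with one bound $M_0$ for all $x\in B$.

There is $R>2$ with the following property. If $x\in B$, $g\in\mathcal B(S_x)$, $\sup_{\mathbb R^d}|g|\le M_0$ and $\max_{Q_1}|g|^p\ge(1+3\delta)M$, then

$$\rho(x)J_s(g1_{Q_R})>(1+2\delta)((1-s)\alpha+s)\quad\text{for some }s\in[1/R,1-1/R].\tag{3.8}$$

Otherwise let $R\to\infty$ and pass to a limit $(x,g)$ by Montel's theorem. The limit satisfies $\rho(x)J_s(g)\le(1+2\delta)((1-s)\alpha+s)$ for all $s$. Then $|g|^p\le(1+2\delta)M$ on $\mathbb R^d$, a contradiction.

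Choose $M_1$ so that all such $g$ are bounded by $M_1/2$ for $|z|_\infty\le2R$. Let $\mathcal G_a$ consist of the vectors $v=(\tau_ng(k(x_j-a)))_{x_j\in Q_R(a)}$, $g\in M_1\mathcal H_R$, for which

$$\sum_jH_s(v_j)\ge(1+2\delta)((1-s)\alpha+s)\,d\log k\quad\text{for some }s\in[1/R,1-1/R].$$

Here $A=M_1\tau_n$ and $mH(A)=O(\log k)$. So Lemma 3.5 applies, for a small fixed $\varepsilon$, with exponents $(1+\delta)\alpha d\log k$ and $(1+\delta)d\log k$. Call the resulting sets $\Omega_{n,a}$ and $\Omega'_{n,a}$, and put $\Omega'_n=\Omega^0_n\cap\bigcap_a\Omega'_{n,a}$. There are $O(k^d)$ grid points, so the probability bounds hold.

Suppose that the last assertion fails along a sequence $(f_n,f'_n,a_n)$. By Lemma 3.2(b), along a subsequence $a_n\to x\in B$, and $\tau_n^{-1}(f_n'-f_n)(a_n+\cdot/k)$ tends to a function $g$ to which (3.8) applies. By (3.4), the values of $f_n'-f_n$ eventually form an element of $\mathcal G_{a_n}$. They also form an element of $\Omega_{n,a_n}-\Omega'_{n,a_n}$, which is impossible. □

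**Proof of Theorem 2.1.** *Upper bound.* The following construction serves for all three theorems. Suppose that $B$ has a ladder, and that a data-dependent set $\mathcal S\subset\mathcal A$ satisfies

$$\inf_{f\in\mathcal A}P_f\Big\{f\in\mathcal S,\ \sup_{f',f''\in\mathcal S}\sup_B|f'-f''|\le2b\tau_n\Big\}\to1.\tag{3.9}$$

For $i\ge1$ let $\mathcal S_i$ be the set of functions passing $\Omega_n(i\lambda_0)$. Choose $\lambda_0$ so large that $P_f(f\notin\mathcal S_i)\le Ck^{-i^{p/2}}$. Put $\mathcal S_0=\mathcal S\cap\mathcal S_1$. For the first non-empty $\mathcal S_i$, define

$$\tilde f(x)=\tfrac12\Big(\sup_{f'\in\mathcal S_i}f'(x)+\inf_{f'\in\mathcal S_i}f'(x)\Big).$$

All the sets used are relatively open in the separable space $\mathcal A$, so $\tilde f$ is measurable.

With probability tending to $1$, the error on $B$ is at most $b\tau_n$. If $f\in\mathcal S_i$ with $i\ge1$, the error is at most $Ci\tau_n$. Since $w$ grows at most polynomially, for any fixed $b'>0$,

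$$\limsup_nR_n(\tilde f;B,b'\tau_n)\le w(b/b').\tag{3.10}$$

Now apply Lemma 3.8 with $\alpha=1$, and let $\mathcal S$ consist of the functions passing $\Omega'_n$ and every $\Omega_{n,a}$. By the union bound, (3.9) holds with $2b=((1+3\delta)M)^{1/p}$. Lemma 3.7(a) supplies the ladder. Use (3.10) and let $\delta\to0$.

*Lower bound.* Call $g$ a *profile at $x$* if $g\in\mathcal B(\theta S_x)$ for some $\theta<1$, $g(0)=1$, and $g$ decreases faster than any power on $\mathbb R^d$. The supremum of $1/J(g)$ over profiles is $\Lambda(S_x)$. To see this, take a rapidly decreasing $\chi\in\mathcal B(S_x)$ with $0\le\chi\le\chi(0)=1$ on $\mathbb R^d$, and replace $g(z)$ by $g(\theta z)\chi((1-\theta)z/2)$. This multiplies $J$ by at most $\theta^{-d}$.

Given a profile and constants $b,\beta>0$, define for $a$ near $x$

$$\Delta_a(t)=b\tau_n\,g(k(t-a))\,\mathrm e^{-k|t-a|^2}\,1\{|t-a|\le k^{\beta/2-1}\}.$$

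We have $\tau_nk^d\mathrm e^{(1-c)k}\to0$. So by Lemma 3.3, any sum of $O(k^d)$ terms $\pm\Delta_a$ is within $O(\tau_nk^{-m})$ of a member of $\mathcal A$, uniformly on $\bar G$, for every $m$. By (3.3), the Hellinger affinity between the two laws of the data is at least $(1-Ck^{-mp/2}H(\tau_n))^n$. This tends to $1$ for large $m$. By successive conditioning, the same holds for sequential designs. In lower bounds on error probabilities we may therefore treat these sums as members of $\mathcal A$.

Suppose that $B$ contains at least $ck^{d(1-\beta)}$ such centres $a_i$, at mutual distances at least $k^{\beta-1}$, and that uniformly in $i$

$$\sup_s\sum_jH_s(\Delta_{a_i}(x_j))\le(1-2\beta+o(1))\,d\log k.\tag{3.11}$$

Take $f=\sum_i\omega_i\Delta_{a_i}$, with the $\omega_i$ independent and uniform on $\{0,1\}$. The supports are disjoint, so the testing problems for the $\omega_i$ are independent. By Lemma 3.6, each has Bayes error at least $k^{-d(1-2\beta)-o(1)}$. The probability of recovering every $\omega_i$ is thus at most $\exp(-k^{d\beta-o(1)})$. Since $f(a_i)=\omega_ib\tau_n$, we obtain

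$$\inf_{\bar f}\sup_{f\in\mathcal A}P_f\Big\{\sup_B|\bar f-f|\ge b'\tau_n/2\Big\}\to1\quad\text{for every }b'<b.\tag{3.12}$$

Now let $b^p<\max_B\Lambda(S_x)/\rho(x)$. Choose an interior point $x$ of $B$, a profile $g$ and $\beta>0$ such that $b^p\rho(a)J(g)<1-3\beta$ for $a$ near $x$. Then (3.11) follows from (3.4) and two observations. By (2.3) and (3.3), the terms outside $Q_R(a)$ contribute an arbitrarily small multiple of $\log k$ when $R$ is large. By concavity, restricting $s$ to $[\varepsilon,1-\varepsilon]$ retains at least the fraction $1-\varepsilon$ of the supremum.

Hence (3.12) holds. Monotonicity of $w$ and its continuity at $1$ complete the proof. □

**Proof of Theorem 2.2.** *Upper bound.* Fix $\delta\in(0,1)$. Take $Z_n$ from Lemma 3.4, and $C_0$ from Lemma 3.7(b) with $\vartheta=V^{1/p}$. Put $B=\{x\in G:\mathrm{dist}(x,\partial G)\ge\eta\}$, and make $\lceil C_0nk^{-d}\rceil$ observations at each point of $Z_n\setminus B$. For small $\eta$ this takes at most $\delta n/2$ observations.

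Next let $\rho(x)=(1-\delta)\Lambda(S_x)/V$. Place $\lfloor n\int_Q\rho\rfloor$ points in each cube $Q\subset G$ of a grid of side $k^{-2}$. This takes at most $(1-\delta)n$ observations, and this part of the design satisfies (2.3).

Let $\mathcal S$ consist of the functions that pass all the sets of Lemma 3.8, with $\alpha=1$, and the sets of Lemma 3.7(b), with $\lambda=1$, on $Z_n\setminus B$. By Lemma 3.4, condition (3.9) holds on $\bar G$ with

$$2b=(1+2\delta)\left(\frac{(1+3\delta)V}{1-\delta}\right)^{1/p}.$$

By the same lemma, a ladder for $B$ and the sets of Lemma 3.7(b) together give a ladder for $\bar G$. Apply (3.10) and let $\delta\to0$.

*Lower bound.* Take any sequence of designs, and a subsequence along which the empirical measures converge weakly to $\mu$. Let $\rho$ be the density of the absolutely continuous part of $\mu$. Since $\int\rho\le1$, there is $x\in G$ at which the derivative of $\mu$ along balls exists and equals $\rho(x)\le\Lambda(S_x)/V$. Unless $\mu=V^{-1}\Lambda(S_x)\,\mathrm dx$, the inequality can be taken strict.

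Let $b^p\rho(x)<\Lambda(S_x)$. Choose a profile $g$, a small ball $U$ about $x$ and $\beta>0$ with $b^pJ(g)\mu(\bar U)<(1-3\beta)|U|$. By (2.2), (3.3) and dominated convergence, uniformly in $t$,

$$\int H(\Delta_a(t))\,\mathrm da\le(b^pJ(g)+o(1))\frac{d\log k}{n}.\tag{3.13}$$

Only design points within $o(1)$ of $U$ contribute when $a\in U$. So the average of $\sum_jH(\Delta_a(x_j))$ over $a\in U$ is eventually at most $(1-3\beta)d\log k$. By Markov's inequality, the sum is at most $(1-2\beta)d\log k$ on a set of measure at least $\beta|U|$. That set contains at least $ck^{d(1-\beta)}$ points at mutual distances at least $k^{\beta-1}$.

For balanced noise, $\sup_sH_s(t)\sim H(t)$ as $t\to0$. So (3.11) holds, and (3.12) follows with $B=\bar G$.

Every $b<V^{1/p}$ is allowed, which proves the lower bound. If $\mu$ is not the stated measure, some $b>V^{1/p}$ is allowed. This proves the last assertion. □

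**Proof of Theorem 2.3.** With $x=\log(a/b)$, the convexity of $\log(\sinh x/x)$ gives

$$\Phi_s(a,b)+\Phi_{1-s}(a,b)=4ab\sinh(sx)\sinh((1-s)x)\ge4s(1-s)(a-b)^2.$$

Hence $\kappa(s)\ge4s(1-s)$ for balanced noise, and $K\ge4$.

*Upper bound.* For balanced noise, $\Lambda_\alpha=\Lambda/K_\alpha$, where

$$K_\alpha=\sup_s\frac{\kappa(s)}{(1-s)\alpha+s}\uparrow K\qquad(\alpha\downarrow0).$$

Fix $\alpha$ and $\delta$, and put

$$\vartheta=\left(\frac{(1+3\delta)V}{(1-\delta)K_\alpha}\right)^{1/p}.$$

In the first round use the design of the preceding proof, with this $\vartheta$. It provides a ladder for $\bar G$. Let $\mathcal S'$ consist of the functions passing the set $\Omega'_n$ of Lemma 3.8 and the tests with $\lambda=1$ on $Z_n\setminus B$.

Call $z\in Z_n\cap B$ *unresolved* if $\{f'(z):f'\in\mathcal S'\}$ has diameter greater than $2\vartheta\tau_n$. This can be read from the data. If $\xi\in\Omega_n'\cap\Omega_{n,a}$, then every $f'\in\mathcal S'$ is within $\vartheta\tau_n$ of the true function on $Q_1(a)$, so no point of that cube is unresolved. Hence, on the event $\xi\in\Omega'_n$, the number of unresolved points has expectation $O(k^{d-\alpha d})$, uniformly in $f$.

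In the second round, make $\lceil C_0nk^{-d}\rceil$ observations at each unresolved point, provided this needs at most $\delta n/2$ observations. By Markov's inequality the proviso holds with probability tending to $1$.

Let $\mathcal S$ consist of the members of $\mathcal S'$ that pass the new tests of Lemma 3.7(b), with $\lambda=1$. Given the first round, the true function fails one of them with probability $O(k^{-d})$. By Lemma 3.4, condition (3.9) holds on $\bar G$ with $b=(1+2\delta)\vartheta$. Apply (3.10), and let $\delta\to0$ and $\alpha\to0$. This proves (a), and with $w(t)=t$ it proves (b).

*Lower bound.* Assume (2.4). Let $\ell_t=\log(q(\xi_1-t)/q(\xi_1))$ and $\mathrm{KL}(t)=-\mathrm E\ell_t$. For $s\le1/2$,

$$0\le\mathrm e^{s\ell}-1-s\ell\le s^2\{\ell^2+2(\mathrm e^{\ell/2}-1)^2\}.$$

Taking expectations gives $|H_s(t)-s\,\mathrm{KL}(t)|\le Cs^2H(t)$ for small $t$. Therefore $K<\infty$, and $\mathrm{KL}(t)\sim KH(t)$ as $t\to0$ from either side.

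Let $b^p<V/K$. By compactness and Riemann sums, there are disjoint congruent half-open cubes $U_1,\dots,U_l$, with closures in $G$, and profiles $g_r$ to which Lemma 3.3 applies throughout $U_r$, such that for some $\delta\in(0,1/4)$

$$Kb^p<(1-2\delta)^2V',\qquad V'=\sum_r\frac{|U_r|}{J(g_r)}.$$

Put $\beta=\delta/2$, and divide each $U_r$ into $M\asymp k^{d(1-\beta)}$ congruent cubic cells.

Define a prior independently over the cells. In cell $i$, choose $a_i$ uniformly among the points at distance greater than $k^{\beta/2-1}$ from its boundary. These points fill a fraction $1-o(1)$ of the cell. Independently, choose $\omega_i=0$ with probability $1-\delta$, and $\omega_i=\pm1$ with probability $\delta/2$ each. Let $f=\sum_i\omega_i\Delta_{a_i}$, with the profile $g_r$ in $U_r$. Call a cell *empty* if $\omega_i=0$.

For an arbitrary sequential design put

$$X_i=\sum_jH(\Delta_{a_i}(x_j)),\qquad L_i^\pm=\prod_{x_j\text{ in cell }i}\frac{q(y_j\mp\Delta_{a_i}(x_j))}{q(y_j)}.$$

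With probability tending to $1$, each $U_r$ has at least $(1-2\delta)M$ empty cells. Condition on the data and on $\omega$. Some $U_r$ contains at most $n|U_r|/(J(g_r)V')$ design points. The centres of the empty cells have not influenced the data, so they are still independent and uniform.

By (3.13), the conditional means of $KX_i$, averaged over the empty cells of this $U_r$, are at most $(1-2\delta)d\log k$. By Markov's inequality and conditional independence, with probability tending to $1$ at least $\delta M/2$ empty cells satisfy

$$KX_i\le(1-\delta)d\log k.\tag{3.14}$$

Now condition on all the parameters instead. In an empty cell,

$$\log L_i^\pm+\sum_j\mathrm{KL}(\pm\Delta_{a_i}(x_j))$$

is a sum of martingale differences. By (2.4), its second moment is at most a constant times the mean of $X_i$. By (3.13), the sum of $X_i$ over all empty cells has expectation $O(M\log k)$. So by Chebyshev's inequality, the expected number of empty cells in which either martingale sum exceeds $(\log k)^{2/3}$ in absolute value is $o(M)$.

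Combining this with (3.14), with probability tending to $1$ at least $\delta M/4$ cells satisfy

$$k^{-d(1-\delta)-o(1)}\le L_i^\pm\le k^{o(1)}.\tag{3.15}$$

Finally, reveal the centres $a_i$ after the experiment. The design rule cancels from the posterior. So the $\omega_i$ are conditionally independent, with weights $\delta L_i^-/2$, $1-\delta$ and $\delta L_i^+/2$.

An estimator with error less than $b\tau_n$ must satisfy $\omega_i\bar f(a_i)>0$ whenever $\omega_i\ne0$. In each cell, at least one of the two signs violates this. Hence the posterior probability of such accuracy is at most

$$\prod_i\left(1-\frac{\delta\min(L_i^+,L_i^-)}{2+L_i^++L_i^-}\right).$$

Under (3.15) this is at most $\exp(-k^{d\delta/2-o(1)})$, which tends to $0$. Letting $b\uparrow(V/K)^{1/p}$ gives the lower bound. Together with (a), this proves (c). □

**Proof of Corollary 2.1.** The function $q^{1/2}$ is continuous, and its difference quotients converge in $L_2$. The limit has squared norm $I/4$ and vanishes almost everywhere on $\{q=0\}$. By (3.2) and the continuity and boundedness of $\Phi_s/(a-b)^2$,

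$$H_s(t)\sim s(1-s)It^2/2.$$

Thus (2.2) holds with $p=2$ and $\kappa(s)=4s(1-s)$. In particular $K=4$ and $\tau_n^2\sim8d\,k^d\log k/(nI)$.

By Plancherel's theorem and the Cauchy–Schwarz inequality, $\Lambda(S)=|S|/(2\pi)^d$. Lemmas 3.1 and 3.4 now give

$$\Lambda(S_x)\,\mathrm dx=\frac{(dd^cu)^d}{(2\pi)^d\,d!}.$$

Hence $N=Vk^d$ and $\log N\sim d\log k$. Substitution in $\psi_n^*$ and $\psi_n^{**}$ completes the proof. □
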